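\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\title{Max-weight Pareto optimal exchange beyond concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a balanced exchange, agents trade without money, give as much as they receive, and compare what they receive lexicographically. For additive non-negative weights, finding a Pareto optimal exchange of maximum weight is $\mathcal{NP}$-hard, and is known to be polynomial if the weights are concordant with the preferences. We trace the difficulty to \emph{costly cycles}: improving cycles that visit each agent at most once and lower the weight. If $k$ arcs lie on costly cycles, we solve the problem exactly with fewer than $2^{k+1}$ min-cost circulation computations, for divisible or indivisible goods, with ties and parallel arcs allowed. The condition $k=0$ is strictly weaker than concordance. On symmetric digraphs, it is necessary and sufficient for some max-weight exchange to be Pareto optimal under every choice of non-negative capacities. Deciding it is co-$\mathcal{NP}$-complete, but our algorithm does not need to do so. For strict preferences we also give a polynomial-time $\rho$-approximation, where $\rho\geq1$ bounds the ratio of the weight removed to the weight added by a costly cycle. The factor $\rho$ cannot be lowered unless $\mathcal{P}=\mathcal{NP}$, and the dependence on $k$ cannot be made subexponential unless the Exponential Time Hypothesis fails.
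\end{abstract}

\section{Background and Contribution}

Time banks, shift swaps and the clearing of mutual debts are markets in which goods pay for goods. Such a market is described by a capacitated directed graph whose nodes are the agents and whose arcs lead from buyers to sellers. An outcome is a \emph{balanced exchange}, in which every agent supplies the same quantity that she obtains. The agents rank what they obtain and do not care who takes their own goods. A planner, who has priorities of her own, attaches a weight to each arc and looks for the heaviest exchange among those that are Pareto optimal for the agents.

This problem, denoted by $PX(w)$, was posed by Eirinakis, Mourtos and Samaris \cite{EMS21}. They characterise Pareto optimality for strict preferences on simple digraphs, and they solve $PX(w)$ in polynomial time for divisible goods and additive weights in two cases. In the first, the agents have no preferences. In the second, the weights are \emph{preference-concordant}, i.e., they never increase as one goes down an agent's list. They ask which other conditions make maximum weight compatible with Pareto optimality, what the complexity of $PX(w)$ is, and whether their characterisation survives parallel arcs. The journal version \cite{EMS24} treats indivisible goods through circulations, and shows that the problem is polynomial under concordance and $\mathcal{NP}$-hard in general.

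Related models show the same contrast. For the allocation of objects, Bir\'o and Gudmundsson \cite{BG21} prove $\mathcal{NP}$-hardness and identify tractable cases, among them that of ``aligned interests''. Hardness also follows from the work of Saban and Sethuraman \cite{SS15} on serial dictatorship. Van Rossum and Dollevoet \cite{RD25} carry both the hardness and the aligned case over to linear programs with linear payoffs. Serial and trading-cycle rules for balanced exchange are studied by Bir\'o, Klijn and P\'apai \cite{BKP22,BKPwp}, with an emphasis on incentives. To our knowledge, no approximation guarantee or parameterised algorithm has been given for $PX(w)$ outside the concordant and indifferent cases.

Our results apply to all additive non-negative weights. We call an improving cycle \emph{costly} if it visits each agent at most once and lowers the total weight. We then measure the disagreement between the planner and the agents by two numbers: the number $k$ of arcs on costly cycles, and the largest ratio $\rho$ of the weight that a costly cycle removes to the weight that it adds. Both polynomial cases of \cite{EMS21} have no costly cycles, so that $k=0$ and, by convention, $\rho=1$.

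The main result, Theorem \ref{thm:main} in Section \ref{sec:max}, solves $PX(w)$ exactly in time $2^k$ times a polynomial. It covers divisible and indivisible goods, ties and parallel arcs, and it applies even when no max-weight exchange is Pareto optimal. Its proof shows that Pareto optimality has to be enforced only on the $k$ arcs concerned. In the same section we answer the first question of \cite{EMS21} for symmetric digraphs, which include markets with complete preference lists: some max-weight exchange is Pareto optimal for every choice of capacities if and only if $k=0$. For strict preferences we also compute, in polynomial time, a Pareto optimal exchange that retains a $1/\rho$ fraction of the maximum weight. Section \ref{sec:hard} shows that the factor $\rho$ and the exponential dependence on $k$ are unavoidable under standard assumptions, and that testing $k=0$ is co-$\mathcal{NP}$-complete.

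After fixing notation in Section \ref{sec:def}, we develop two tools. Section \ref{sec:char} characterises Pareto optimality in the presence of ties and parallel arcs, and recognises it in linear time. This builds on the cycle conditions of Cechl\'arov\'a et al.\ \cite{CEF14} and Aziz et al.\ \cite{ABL19} for allocations, and its price form resembles the welfare theorem for ordinal efficiency \cite{McL02}. Section \ref{sec:ttc} adapts Top Trading Cycles \cite{SS74,FLS18,BKPwp,EMS21} so that it can start from any exchange. We borrow two further ideas. One is the shortest-path update of potentials from min-cost flow theory \cite{AMO93}. The other is the enumeration of faces of a Pareto frontier through supporting vectors, used in fair division by Br\^anzei and Sandomirskiy \cite{BS19}.

\section{Definitions and Notation}\label{sec:def}

A market is a loopless digraph $D=(V,A)$ with $n$ agents and $m$ arcs, possibly parallel, together with capacities $c:A\to\mathbb{Q}_{\geq0}$ and weights $l:A\to\mathbb{Q}_{\geq0}$. Along an arc $(v,u)$, the tail $v$ receives a good from the head $u$. An \emph{exchange} is a circulation $f$ with $0\leq f\leq c$, and its weight is $l(f)=\sum_e l(e)f(e)$. Circulations decompose into directed cycles, so this is the model of \cite{EMS21} with additive cycle weights. An arc is \emph{saturated} if $f(e)=c(e)$. For \emph{indivisible} goods, $c$ is integral and only integral exchanges are admitted. For $S\subseteq A$ we write $l(S)=\sum_{e\in S}l(e)$.

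Each arc $e$ leaving $v$ has a \emph{level} $\lambda(e)\in\{0,1,\ldots,d_v\}$, where higher is better and each of the levels $1,\ldots,d_v$ occurs. Level $0$ is reserved for goods about which $v$ does not care. For $1\leq i\leq d_v$, let
\[
F_f(v,i)=\sum\{f(e): e\text{ leaves }v,\ \lambda(e)\geq i\}.
\]
Agent $v$ \emph{prefers} $g$ to $f$ if $F_g(v,i)>F_f(v,i)$ for the largest $i$ at which these numbers differ. We say that $g$ \emph{dominates} $f$ if some agent prefers $g$ and no agent prefers $f$. An undominated exchange is \emph{Pareto optimal}, and $PX(w)$ asks for one of maximum weight. By a \emph{max-weight exchange} we mean one that is heaviest among all exchanges.

Preferences are \emph{strict} if the arcs leaving each agent have distinct positive levels; these are the lexicographic preferences of \cite{EMS21}. The case of indifference in \cite{EMS21} is $\lambda\equiv0$.

The \emph{ladder graph} $L$ has a node $(v,i)$ for every $v\in V$ and $0\leq i\leq d_v$. The nodes of $v$ form her \emph{ladder}, and $(v,0)$ is its \emph{bottom}. The arcs of $L$ are
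\begin{itemize}
\item[(i)] a \emph{rung} from $(v,i-1)$ to $(v,i)$, for $1\leq i\leq d_v$;
\item[(ii)] a \emph{forward arc} $e^+$ from $(v,\lambda(e))$ to $(u,0)$, for each $e=(v,u)\in A$;
\item[(iii)] a \emph{backward arc} $e^-$, the reverse of $e^+$, for each $e\in A$.
\end{itemize}
Thus $L$ has size $O(n+m)$. An exchange $f$ lifts to a circulation on the forward arcs and rungs, with $f(e)$ on $e^+$ and $F_f(v,i)$ on the rung into $(v,i)$.

\begin{definition}
An \emph{improvement} is a directed cycle $Z$ of $L$, without repeated nodes, that contains a rung. It is \emph{elementary} if it enters each ladder at most once. We put $Z^+=\{e:e^+\in Z\}$ and $Z^-=\{e:e^-\in Z\}$, and say that $Z$ is \emph{available} at $f$ if $f<c$ on $Z^+$ and $f>0$ on $Z^-$.
\end{definition}

The sets $Z^+$ and $Z^-$ are disjoint. Also $Z^+\neq\emptyset$, because a maximal run of rungs must be followed by a forward arc. Let $\chi_Z\in\mathbb{R}^A$ be $1$ on $Z^+$, $-1$ on $Z^-$ and $0$ elsewhere. If $Z$ is available at $f$, then $f+\varepsilon\chi_Z$ is an exchange for small $\varepsilon>0$, obtained by sending $\varepsilon$ around $Z$ in the lifted circulation. This raises $F_f$ by $\varepsilon$ on the rungs of $Z$ and leaves it unchanged elsewhere. Hence $f+\varepsilon\chi_Z$ dominates $f$ and has a larger value of
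\[
\lambda(f)=\sum_{e\in A}\lambda(e)f(e)=\sum_{v\in V}\sum_{i=1}^{d_v}F_f(v,i).
\]

\begin{definition}
A \emph{costly cycle} is an elementary improvement $Z$ with $l(Z^-)>l(Z^+)$. An arc is \emph{contested} if it belongs to $Z^+\cup Z^-$ for some costly cycle $Z$, and $k$ is the number of contested arcs. We denote by $\rho$ the least number $\rho\geq1$ such that $l(Z^-)\leq\rho\, l(Z^+)$ for every elementary improvement $Z$, with $\rho=\infty$ if there is no such number.
\end{definition}

Neither $k$ nor $\rho$ depends on $c$, and $k=0$ if and only if $\rho=1$. Under indifference there are no rungs, so $k=0$.

If all levels are positive, the bottom nodes cut an improvement into \emph{moves} of two kinds. A \emph{purchase} consists of rungs followed by an arc $a^+$, and leads from the tail of $a$ to its head. A \emph{swap} consists of an arc $b^-$, possibly some rungs, and an arc $a^+$, where $a\neq b$ have the same tail and $\lambda(a)\geq\lambda(b)$; it leads from the head of $b$ to the head of $a$. For positive levels, let $\alpha\geq1$ be the least number (possibly $\infty$) with $l(b)\leq\alpha\, l(a)$ for all such pairs $a,b$. Summing over the moves of an improvement gives
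\begin{equation}\label{eq:alpha}
\rho\leq\alpha .
\end{equation}
Concordance is the condition $\alpha=1$, so it also implies $k=0$.

We use as a subroutine the \emph{min-cost circulation} problem. Given rational lower bounds, upper bounds and arc costs, one can find an optimal circulation, or decide that none is feasible, in polynomial time, and the solution is integral if the bounds are \cite{AMO93}.

\section{Characterization and Recognition}\label{sec:char}

A \emph{price vector} is a real function $p$ on the nodes of $L$ that increases strictly along every rung. The \emph{gap} of $e=(v,u)$ under $p$ is $p(v,\lambda(e))-p(u,0)$.

\begin{definition}
A price vector \emph{supports} an exchange $f$ \emph{on} $K\subseteq A$ if $f(e)=c(e)$ for every $e\in K$ of positive gap, and $f(e)=0$ for every $e\in K$ of negative gap. We say that $f$ is \emph{supported on} $K$ if such a vector exists.
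\end{definition}

Let $L_f(K)$ consist of all nodes and rungs of $L$, the arcs $e^+$ with $e\in K$ and $f(e)<c(e)$, and the arcs $e^-$ with $e\in K$ and $f(e)>0$. A price vector supports $f$ on $K$ exactly when it is non-decreasing along every arc of $L_f(K)$. The improvements available at $f$ are those contained in $L_f(A)$.

\begin{theorem}\label{thm:char}
For an exchange $f$, the following are equivalent and can be tested in $O(n+m)$ time:
\begin{itemize}
\item[(i)] $f$ is Pareto optimal;
\item[(ii)] no elementary improvement is available at $f$;
\item[(iii)] $f$ is supported on $A$.
\end{itemize}
If $c$ and $f$ are integral, they hold if and only if no integral exchange dominates $f$.
\end{theorem}

We begin with a lemma that will also be applied to proper subsets of $A$.

\begin{lemma}\label{lem:prices}
For a subgraph $H$ of $L$ that contains all nodes and rungs, the following are equivalent: (a) $H$ contains no elementary improvement; (b) $H$ contains no improvement; (c) some price vector is non-decreasing along every arc of $H$. In $O(n+m)$ time one can find such a vector or decide that there is none.
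\end{lemma}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a). If (b) holds, no rung lies within a strong component of $H$, so numbering the strong components in topological order gives the vector in (c). The components and their order can be computed in linear time.

To see that (a) implies (b), let $Z$ be an improvement in $H$ with as few non-rung arcs as possible. Suppose that it enters the ladder of $v$ twice. In one visit it climbs from $(v,i)$ to $(v,j)$, and in another from $(v,i')$ to $(v,j')$, where we may assume that $i\leq j<i'\leq j'$. Follow $Z$ from $(v,j')$ to $(v,i)$ and return to $(v,j')$ by rungs. This closed walk contains a rung and omits the arc by which $Z$ leaves $(v,j)$. One of the cycles into which it decomposes is therefore an improvement with fewer non-rung arcs than $Z$, a contradiction. Hence $Z$ is elementary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
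Lemma \ref{lem:prices} gives the equivalence of (ii) and (iii), and the running time. If (ii) fails because of $Z$, then $f+\varepsilon\chi_Z$ dominates $f$, and for integral $c$ and $f$ we may take $\varepsilon=1$. It remains to prove that (iii) implies (i).

Let $p$ support $f$ on $A$, and suppose that $g$ dominates $f$. Among the nodes $(v,i)$ with $i\geq1$ and $F_g(v,i)\neq F_f(v,i)$, choose one of maximum price. Let $X$ be the set of nodes of price at least $p(v,i)$. We compare the lifts of $f$ and $g$ on the boundary of $X$.

No rung leaves $X$. If the rung into $(u,j)$ enters $X$, then all higher nodes of $u$ have price greater than $p(v,i)$, so $F_g$ and $F_f$ agree on them. Since $u$ does not prefer $f$, we get $F_g(u,j)\geq F_f(u,j)$. The rung into $(v,i)$ enters $X$, and for it this inequality is strict. If $e^+$ enters $X$, then $e$ has negative gap and $g(e)\geq0=f(e)$. If $e^+$ leaves $X$, then $e$ has positive gap and $g(e)\leq c(e)=f(e)$. The net flow into $X$ is thus larger under $g$ than under $f$. This is impossible, as both are zero.
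\end{proof}

For strict preferences, an available improvement with no, one or several backward arcs violates, respectively, the maximality, trade-in-freeness or coalition-freeness of \cite{EMS21}. By Theorem \ref{thm:char}, it suffices to exclude violations that visit no agent twice.

\section{Top Trading Cycles}\label{sec:ttc}

In this section preferences are strict. We turn an arbitrary exchange into a Pareto optimal one, while limiting how much is withdrawn from each arc.

Algorithm \ref{alg:ttc} maintains an exchange $g$, a set of \emph{active} arcs and a set of \emph{open} agents. Both sets only shrink. An arc is \emph{top} if it is the best active arc leaving its tail. An arc $e$ is \emph{releasable} if it is active, is not top, and has $g(e)>0$.

\begin{algorithm}[ht]
\caption{Top Trading Cycles from a given exchange}\label{alg:ttc}
\begin{algorithmic}[1]
\REQUIRE An exchange $f$. Initially $g=f$, all arcs are active and all agents are open. While some agent is open, perform the first applicable step below.
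\ENSURE The final exchange $g$.
\STATE If a top arc is saturated or has a closed head, deactivate it.
\STATE If an open agent has no active outgoing arc and no releasable incoming arc, close her.
\STATE Let each open agent point forwards along her top arc if she has one, and backwards along a releasable incoming arc otherwise. Choose a cycle of pointers. Raise $g$ on its top arcs and lower $g$ on its releasable arcs by the largest feasible common amount.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ttc}
For strict preferences, Algorithm \ref{alg:ttc} runs in $O(nm)$ time and returns a Pareto optimal exchange $g=f+\sum_{j=1}^{q}\varepsilon_j\chi_{Z_j}$, where $q\leq2m$, each $\varepsilon_j$ is positive, each $Z_j$ is an elementary improvement, and
\begin{equation}\label{eq:once}
\sum_{j:\,e\in Z_j^-}\varepsilon_j\leq f(e)\qquad\text{for every }e\in A.
\end{equation}
If $c$ and $f$ are integral, so is $g$.
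\end{theorem}

\begin{proof}
Consider Step 3. Every open agent has a pointer, since Step 2 does not apply. A forward pointer follows an unsaturated arc to an open agent, since Step 1 does not apply. A backward pointer leads to an agent with an active outgoing arc, who is therefore open. Hence a cycle of pointers exists, and the amount sent is positive.

An agent reached backwards along a releasable arc points along her top arc, which has a higher level. An agent reached forwards is reached at the bottom of her ladder, from which she can leave by either kind of pointer. It follows that the cycle has a forward pointer and lifts to an elementary improvement available at $g$. The amount sent is integral if $c$ and $g$ are.

An arc can only be lowered while it is active and not top. Once it is top, it remains so until it is deactivated, and meanwhile it can only be raised. Afterwards it does not change. All decreases of an arc thus precede all its increases, which proves (\ref{eq:once}). Each execution of Step 3 empties a releasable arc or saturates a top arc, and each of these events happens at most once per arc. So $q\leq2m$. Step 3 takes $O(n)$ time. Steps 1 and 2 take $O(n+m)$ time in total if we keep, for each agent, lists of her active outgoing and releasable incoming arcs, and scan her incoming arcs when she is closed.

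Suppose finally that an improvement is available at the output $g$. Consider one of its moves, leading from $u$ to $t$, with forward arc $a^+$. We claim that $t$ was closed before $u$. At the end every arc is inactive. As $a$ is unsaturated, it was deactivated because its head $t$ was closed. It therefore suffices to show that $a$ was inactive when $u$ was closed. For a purchase this is clear, because $a$ leaves $u$. For a swap with backward arc $b^-$, we have $g(b)>0$ at the end. No arc into a closed agent is raised, so $b$ was also positive when $u$ was closed. It was not releasable then, so it was top or inactive. In either case the better arc $a$ had already been deactivated.

Closing times thus decrease strictly all around the improvement, which is impossible. By Theorem \ref{thm:char}, $g$ is Pareto optimal.
\end{proof}

\section{Max-weight Pareto Optimal Exchange}\label{sec:max}

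\subsection{An exact algorithm}

The following is our main result.

\begin{theorem}\label{thm:main}
For divisible or indivisible goods, with ties and parallel arcs allowed, $PX(w)$ can be solved with at most $2^{k+1}-1$ min-cost circulation computations, in total time $2^k$ times a polynomial in the input size. Neither $k$ nor the contested arcs need to be given.
\end{theorem}

We relax Pareto optimality to being supported on a set $K$ of arcs, and enlarge $K$ only when the relaxed optimum is not Pareto optimal. An exchange is \emph{best} in a family if it maximises $l(f)$ and, subject to this, $\lambda(f)$. An exchange that maximises $\lambda(f)$ among all exchanges has no available improvement, so it is supported on every $K$. In particular, the relaxation is always feasible. The first lemma solves it.

\begin{lemma}\label{lem:relax}
For $K\subseteq A$, a best exchange among those supported on $K$ can be found with at most $2^{|K|}$ min-cost circulation computations, each accompanied by polynomial work. It is integral if $c$ is.
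\end{lemma}

\begin{proof}
For each $T\subseteq K$, apply Lemma \ref{lem:prices} to the graph formed by the rungs and the arcs $e^+,e^-$ with $e\in T$. This gives a price vector $p_T$ under which all arcs of $T$ have gap zero, if there is one; if not, discard $T$. Let $Q_T$ be the set of exchanges that $p_T$ supports on $K$.

We claim that every exchange $f$ supported on $K$ lies in some $Q_T$. Among the vectors supporting $f$ on $K$, choose $p$ so that the set $T$ of arcs of $K$ with gap zero is inclusion-wise maximal. Then $p_T$ is defined. Every point of the segment from $p$ to $p_T$ is a price vector with gap zero on $T$. Suppose that the gap of some arc of $K\setminus T$ vanishes on this segment, and take the first point at which this happens. There, every gap on $K$ is zero or has its initial sign. That point supports $f$ on $K$ and contradicts the maximality of $T$. Hence the gaps on $K$ have the same signs under $p$ and $p_T$, and $f\in Q_T$.

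Each $Q_T$ is obtained by fixing some arcs at $0$ or at their capacity. Scale $l$ to be integral and let $N=1+\sum_e\lambda(e)$. A cycle of a residual network has positive weight under $Nl+\lambda$ exactly when its pair of weights under $(l,\lambda)$ is lexicographically positive. So one min-cost circulation computation with costs $-(Nl+\lambda)$ finds a best member of $Q_T$, or shows that $Q_T$ is empty. We return the best of the exchanges found.
\end{proof}

An arbitrary improvement may destroy support on $K$, because it creates new residual arcs. The second lemma provides one that preserves support and is also elementary.

\begin{lemma}\label{lem:safe}
Let $f$ be supported on $K$ but not Pareto optimal. In polynomial time one can find an elementary improvement $Y$, available at $f$, such that every exchange $f+\varepsilon\chi_Y$ with $\varepsilon>0$ is supported on $K$.
\end{lemma}

\begin{proof}
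By Theorem \ref{thm:char}, $f$ is not supported on $A$. Adding arcs to $K$ one at a time, we find $K'\supseteq K$, an arc $e\notin K'$ and a price vector $p$ such that $p$ supports $f$ on $K'$, while $f$ is not supported on $K'\cup\{e\}$. Put $H=L_f(K')$. By Lemma \ref{lem:prices}, $L_f(K'\cup\{e\})$ contains an improvement, and this uses exactly one of $e^+$ and $e^-$. Call that arc $\hat e$, and let it lead from node $y$ to node $x$. The rest of the improvement is an $x$--$y$ path in $H$ that contains a rung. In particular $p(x)<p(y)$, which identifies $\hat e$.

Give each rung length $0$, and every other arc $(s,t)$ of $H$ length $p(t)-p(s)\geq0$. The length of an $x$--$y$ path is $p(y)-p(x)$ minus the total price increase along its rungs. Since some $x$--$y$ path contains a rung, every shortest one does. Let $P$ be a shortest $x$--$y$ path that has, subject to this, the fewest non-rung arcs.

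The path $P$ never returns to a ladder that it has left. Indeed, suppose that it leaves at $(v,i)$ and returns at $(v,j)$. Prices do not decrease along $P$, so $j>i$. Replacing the subpath between these nodes by rungs gives a walk, and hence a path, that is no longer and has fewer non-rung arcs. As $D$ has no loops, $x$ and $y$ lie on different ladders. Therefore $P$ and $\hat e$ form an elementary improvement $Y$ available at $f$.

For a node $z$, let $d(z)$ be the smaller of the distance from $x$ to $z$ in $H$ and the length of $P$. On every arc $(s,t)$ of $H$, the difference $d(t)-d(s)$ is at most the length of the arc, with equality on $P$. Put $p'=p-d$. On a rung $(s,t)$ we have
\[
p'(t)-p'(s)\geq p(t)-p(s)>0,
\]
so $p'$ is a price vector. On every other arc $(s,t)$ of $H$ we have $p'(t)\geq p'(s)$, with equality if the arc lies on $P$. For an exchange $g=f+\varepsilon\chi_Y$, each arc of $L_g(K')$ either belongs to $H$ or reverses a non-rung arc of $P$. Hence $p'$ supports $g$ on $K'$, and so on $K$.
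\end{proof}

\begin{algorithm}[ht]
\caption{Max-weight Pareto optimal exchange}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $K\leftarrow\emptyset$.
\STATE Find a best exchange $f$ among those supported on $K$, by Lemma \ref{lem:relax}.
\STATE If $f$ is Pareto optimal, return $f$.
\STATE Find $Y$ by Lemma \ref{lem:safe}, set $K\leftarrow K\cup Y^+\cup Y^-$, and go to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We run Algorithm \ref{alg:main}. By Theorem \ref{thm:char}, every Pareto optimal exchange is supported on every $K$. An exchange returned in Step 3 therefore has maximum weight among the Pareto optimal ones. If $c$ is integral, then this exchange is integral, and by the last assertion of Theorem \ref{thm:char} it is optimal for indivisible goods too.

Consider Step 4. For small $\varepsilon>0$, the exchange $f+\varepsilon\chi_Y$ is supported on $K$ and has a larger value of $\lambda$ than $f$. Since $f$ is best, $l(f+\varepsilon\chi_Y)<l(f)$. Thus $Y$ is a costly cycle, and $K$ contains only contested arcs throughout. Moreover $Y^+\cup Y^-\not\subseteq K$ before the update, because $L_f(K)$ contains no improvement. So $|K|$ increases strictly and never exceeds $k$. The number of min-cost circulation computations is at most $\sum_{i=0}^{k}2^i=2^{k+1}-1$.
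\end{proof}

The parameter $k$ stays small under local departures from concordance. Suppose that preferences are strict, that $l$ is integral, and that $\sum_e|l(e)-l'(e)|\leq\Delta$ for some positive integral $l'$ that decreases strictly down every list. Each move gains at least $1$ under $l'$. A costly cycle therefore has fewer than $\Delta$ moves, and it passes through one of the at most $\Delta$ arcs on which $l\neq l'$. Hence $k$ is bounded by a function of $\Delta$ and the maximum degree of $D$, whatever the size of the market.

\subsection{The condition that replaces concordance}

We call $D$ \emph{symmetric} if for every arc $(v,u)$ there is an arc $(u,v)$. The two may differ in level, weight and capacity. Recall that capacities may be zero.

\begin{theorem}\label{thm:domain}
Fix $D$, $\lambda$ and $l$.
\begin{itemize}
\item[(i)] If $k=0$, then for every $c$ some max-weight exchange is Pareto optimal.
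\item[(ii)] If $l(Z^+)>l(Z^-)$ for every elementary improvement $Z$, then for every $c$ all max-weight exchanges are Pareto optimal.
\end{itemize}
If $D$ is symmetric, both converses hold, even if $c$ ranges only over $\{0,1\}^A$.
\end{theorem}

\begin{proof}
In case (i), no elementary improvement is available at an exchange that is best among all exchanges. In case (ii), none is available at any max-weight exchange. Both statements follow from Theorem \ref{thm:char}.

Now let $D$ be symmetric, and let $Z$ be an elementary improvement. For each $b\in Z^-$ choose an opposite arc $\bar b$. Since $Z$ is elementary, these arcs together with $Z^+$ form a directed cycle $C$ of $D$. Since $Z^+\neq\emptyset$, the cycle $C$ is disjoint from $Z^-$, and the only directed cycles in $C\cup Z^-$ are $C$ and the pairs $\{b,\bar b\}$. Give the arcs of $C\cup Z^-$ capacity $1$ and all others capacity $0$.

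Let $f_0$ send one unit around each pair $\{b,\bar b\}$. Then $f_0+\chi_Z$ is an exchange, and it dominates every exchange $f\leq f_0$. An arbitrary exchange $f$ sends some $\theta\in[0,1]$ around $C$ and at most $1-\theta$ around each pair. Hence $f\leq f_0+\theta\chi_Z$, and
\[
l(f)\leq l(f_0)+\theta\bigl(l(Z^+)-l(Z^-)\bigr).
\]
If $l(Z^+)\leq l(Z^-)$, then $f_0$ is a max-weight exchange that is dominated. If $l(Z^+)<l(Z^-)$, then every max-weight exchange has $\theta=0$ and is dominated.
\end{proof}

The next example shows that $k=0$ is weaker than concordance, even if one may first redistribute the weights in any way that preserves the objective.

\begin{example}
Take agents $v,x,y,z$ and arcs $(v,x)$, $(v,y)$, $(v,z)$, $(x,v)$, $(y,v)$, $(z,y)$. The list of $v$ is $x,y,z$, best first. Let $l((v,y))=W>4$, and give all other arcs weight $1$. Then $\alpha=W$. Only $v$ can swap. Her swaps lead to $x$ or $y$, and every move from there enters her ladder a second time. So no elementary improvement has a backward arc, and $k=0$.

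For any non-negative concordant weights, the cycle $(v,y,v)$ weighs at most as much as the cycles $(v,x,v)$ and $(v,z,y,v)$ together. Here these weights are $W+1$ and $5$. Thus no concordant weights define the same objective on cycles. $\blacksquare$
\end{example}

\subsection{Approximation}

When $k$ is large, we can still bound the weight that Pareto optimality costs.

\begin{theorem}\label{thm:approx}
Let preferences be strict and $\rho<\infty$. For divisible or indivisible goods, one min-cost circulation computation and $O(nm)$ further time yield a Pareto optimal exchange whose weight is at least $1/\rho$ times that of a max-weight exchange.
\end{theorem}

\begin{proof}
Compute a max-weight exchange $f$, integral if $c$ is, and apply Algorithm \ref{alg:ttc}. By the definition of $\rho$ and by (\ref{eq:once}),
\[
l(f)-l(g)=\sum_j\varepsilon_j\bigl(l(Z_j^-)-l(Z_j^+)\bigr)
\leq\Bigl(1-\frac1\rho\Bigr)\sum_j\varepsilon_j\,l(Z_j^-)
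\leq\Bigl(1-\frac1\rho\Bigr)l(f).
\]
Hence $l(g)\geq l(f)/\rho$.
\end{proof}

\section{Hardness}\label{sec:hard}

We first give lower bounds for Theorems \ref{thm:main} and \ref{thm:approx}. The Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be solved in time $2^{o(N)}$, where $N$ is the number of variables plus the number of clauses \cite{IPZ01}.

\begin{theorem}\label{thm:hard}
Fix rationals $1\leq r'<r$. For both divisible and indivisible goods, it is $\mathcal{NP}$-hard to approximate $PX(w)$ within a factor $r'$ on instances with $\rho\leq r$. Under ETH, no algorithm solves these instances in time $2^{o(k)}$ times a polynomial. Both statements hold with unit capacities, no parallel arcs, strict lists of length at most two, and weight $1$ on all arcs except the two leaving one agent.
\end{theorem}

Given a formula with three literals per clause, we build a market with unit capacities from the following disjoint \emph{blocks}.
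\begin{itemize}
\item[(i)] The \emph{switch} has agents $v,t$ and arcs $b=(v,t)$ and $(t,v)$.
\item[(ii)] The block of a variable $x$ has agents $z,z',x,\bar x$ and arcs $(z',z)$, $(z,x)$, $(z,\bar x)$, $(x,z')$, $(\bar x,z')$.
\item[(iii)] Each clause has two \emph{gates}. A gate has \emph{inputs} $u_1,u_2$, an \emph{output} $o$, and further agents $o',u_1',u_2'$. Its arcs are $(o,o')$ and, for $i=1,2$, the arcs $(o',u_i')$, $(u_i',u_i)$, $(u_i,o)$.
\end{itemize}
The remaining arcs are called \emph{wires}. A wire $a=(v,s)$ leads to a new agent $s$, the root of an out-tree of wires whose leaves are the agents $z$ of the variable blocks. In each clause, the output of the first gate is wired to an input of the second, and the output of the second is wired to $t$. The three other inputs stand for the three literals of the clause. The agent of each occurring literal has one outgoing wire, which starts an out-tree whose leaves are the inputs standing for that literal. All trees have out-degree at most two and size linear in their number of leaves. Their inner nodes are new agents, each regarded as a block on her own.

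Agent $v$ prefers $a$ to $b$. Literal agents and outputs prefer the arc inside their block to their wire. All other lists are ordered arbitrarily. If we contract the blocks and delete $a$, the wires form an acyclic graph.

\begin{lemma}\label{lem:sat}
If the formula is unsatisfiable, every Pareto optimal exchange has $f(b)=0$. If it is satisfiable, some integral Pareto optimal exchange has $f(b)=1$.
\end{lemma}

\begin{proof}
Suppose that the formula is unsatisfiable and that $f$ is an exchange with $f(b)>0$. Only one arc enters $v$, so $f(a)<1$. Every directed cycle through a wire contains $a$, and hence every wire carries less than $1$.

In a variable block, the flow into $z$ is then less than $2$, so one of $(z,x)$ and $(z,\bar x)$ is unsaturated. Choose such an arc and make the literal at its head false. In a gate, the flow out of $o$ is less than $2$, so one of $(u_1,o)$ and $(u_2,o)$ is unsaturated. Some clause has three false literals. Its three literal inputs can be reached from $s$ by unsaturated arcs. Consequently so can the output of its first gate, the output of its second gate, and $t$. A path of unsaturated arcs from $s$ to $t$, together with the swap of $b$ for $a$, gives an available improvement. So $f$ is not Pareto optimal.

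Suppose now that we have a satisfying assignment. Give each input the truth value of the literal or output that feeds it, and each output the disjunction of its inputs. Let $f$ send one unit around the switch, and one unit around the cycle through the true literal in each variable block. In each gate, let it send one unit around the cycle through one input, chosen so that the \emph{unused} input is true whenever the output is true. Wires carry nothing.

Assume that an elementary improvement $Z$ is available. We view it as a cycle in the undirected graph underlying $D$. It traverses wires only forwards. Call an arc \emph{frozen} if it is saturated and is the first choice of its tail; $Z$ cannot traverse such an arc in either direction. All arcs with positive flow are frozen, except possibly $b$ and those leaving an agent $z$ or $o'$. The non-frozen arcs of each block thus form a forest. So $Z$ contains a wire, and therefore it contains $a$.

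Follow $Z$ from $s$ until it reaches $t$. It enters a variable block at $z$. It cannot reach the true literal, whose arc from $z$ is saturated and whose arc to $z'$ is frozen. So it leaves through the false literal. Whenever it enters a gate at a false input, this must be the unused input, because both block arcs at the used input are frozen. By the choice of $f$, the output of that gate is false. Hence $Z$ arrives at $t$ from a clause that is false, a contradiction. By Theorem \ref{thm:char}, $f$ is Pareto optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Choose an integer $M=O(m)$ with $rM>r'(M+m)$. Put $l(a)=M$ and $l(b)=rM$, and give all other arcs weight $1$. Then $\rho\leq\alpha=r$ by (\ref{eq:alpha}). By Lemma \ref{lem:sat}, the optimum is at least $rM$ if the formula is satisfiable, and at most $M+m$ otherwise. By Theorem \ref{thm:char}, this holds for indivisible goods as well. An $r'$-approximation distinguishes the two cases. Since $k\leq m=O(N)$, the statement under ETH follows too.
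\end{proof}

Algorithm \ref{alg:main} handles every instance with $k=0$ by a single min-cost circulation computation. Recognising these instances is nevertheless hard. The proof uses paths that avoid forbidden pairs, as in Gabow, Maheshwari and Osterweil \cite{GMO76}.

\begin{theorem}\label{thm:conp}
Deciding whether $k=0$ is co-$\mathcal{NP}$-complete, even for complete digraphs with strict preferences and positive integral weights. On these digraphs it is therefore co-$\mathcal{NP}$-complete to decide whether, for every $c$, some max-weight exchange is Pareto optimal.
\end{theorem}

\begin{proof}
A costly cycle certifies that $k>0$. For hardness, take a formula with clauses $1,\ldots,h$, and build an acyclic digraph $\Gamma$ with distinguished nodes $s_0,\ldots,s_h$. Each occurrence $\omega$ of a literal in clause $j$ gets its own path from $s_{j-1}$ to $s_j$, with new inner nodes. This path has a first arc, a last arc, and between them one arc for each occurrence $\omega'$ of the complementary literal. Pair the arc of $\omega$ for $\omega'$ with the arc of $\omega'$ for $\omega$. Paired arcs have four distinct ends. The formula is satisfiable if and only if some $s_0$--$s_h$ path contains no two paired arcs.

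The agents are the nodes of $\Gamma$, whose lists are initially empty, and the following new agents, whose lists are written best first:
\begin{itemize}
\item[(i)] for each pair $\{(x,y),(x',y')\}$, an agent with list $y,x,y',x'$ and weights $2,2,1,1$;
\item[(ii)] for each unpaired arc $(x,y)$, an agent with list $y,x$ and weights $1,1$;
\item[(iii)] an agent $v$ with list $s_0,s_h$ and weights $1,2$.
\end{itemize}
Complete every list by placing the missing agents at its top one after another, with weights $3,4,5,\ldots$

Each arc $(x,y)$ of $\Gamma$ corresponds to a swap from $x$ to $y$ that does not change the weight. The swap of $v$ from $s_h$ to $s_0$ loses $1$. Every other move gains at least $1$. The improvements that lower the weight thus consist exactly of this swap of $v$ and the swaps along an $s_0$--$s_h$ path of $\Gamma$. Such an improvement is elementary if and only if no agent of type (i) swaps twice, that is, if and only if the path contains no two paired arcs. Hence $k>0$ exactly when the formula is satisfiable. The second assertion follows from Theorem \ref{thm:domain}.
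\end{proof}

\section{Implications and further work}

A planner whose weights disagree with the agents' lists does not have to locate the disagreement in advance. Algorithm \ref{alg:main} discovers the contested arcs that it needs, and the procedure of Theorem \ref{thm:approx} does not use the value of $\rho$. The latter procedure also leaves every agent at least as well off as in the max-weight exchange from which it starts.

We have proved the factor $\rho$ only for strict preferences. With ties and positive levels, the weaker factor $\alpha$ follows from Theorem \ref{thm:main}. Let $l'(a)$ be the largest weight of an arc with the same tail as $a$ and level at most $\lambda(a)$. Then $l'$ is concordant and $l\leq l'\leq\alpha l$, so solving $PX(w)$ for $l'$ gives an $\alpha$-approximation for $l$. We do not know whether $\rho$ can be attained in the presence of ties.

Symmetry cannot simply be dropped from the converses in Theorem \ref{thm:domain}: an acyclic digraph may have costly cycles, although its only exchange is zero. The exact condition for arbitrary digraphs remains open. So do the best base of the exponential in Theorem \ref{thm:main} and the treatment of non-additive cycle weights.

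\end{document}
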